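# Spiking Neurons versus Sigmoidal Neural Nets: An Elementary Proof of the Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass showed that a single spiking neuron can decide element distinctness for $n$ analog inputs, whereas a sigmoidal neural net needs at least $\frac{n-4}{2}-1$ hidden units for this task. His proof depends on a theorem of Sontag about shattering. This article gives a proof of a few lines, whose only tool is that a homogeneous linear system with more unknowns than equations has a nonzero solution.

The new proof raises the bound to $n-2$ and applies to arbitrary activation functions. For the biologically motivated version of the problem with 10000 inputs, it raises the bound from 1663 to 3331 hidden units. No knowledge of spiking neurons or of learning theory is needed.

## 1 Motivation and Definitions

A spiking neuron responds to the *timing* of its inputs, and so it can notice that two of them coincide. A sigmoidal gate sees its inputs only through one *weighted sum*. Maass [7] (see also [8]) turned this contrast into a separation of the two models. His central result is a linear lower bound for sigmoidal nets that compute the element distinctness function (Theorem 3 of [7]), together with its extension to a function with biologically more realistic parameters. We reprove both statements in a stronger form.

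The proof in [7] converts a net for element distinctness into a family of nets, with few programmable parameters, that shatters every set of $n-1$ nonnegative reals. It then applies Sontag's theorem [9] that a sigmoidal net with $w$ programmable parameters can shatter all sets of $d$ points only if $d \le 2w+1$. Most of the difficulty lies in that theorem, which rests on real-analytic geometry and on finiteness results for sets definable with exponentiation. We are not aware of an earlier proof of the linear bound that avoids it.

We use instead the observation that a net cannot detect a change of its input that is orthogonal to all its input weight vectors. This observation is not new. It is a standard tool in work on the minimal width for universal approximation ([6], [3]). The closest form known to us is that of Cai ([1], Section 5.1), who applies it to the function $\|\underline{x}\|^2$ with arbitrary activation functions; see also Proposition 3.2 of [2]. A related kernel condition occurs in the study of threshold circuits for the boolean equality function [4]. The idea of moving from a permutation of $1,\dots,n$ to an input with two equal coordinates comes from Maass's lower bound for *threshold* circuits (Theorem 2 of [7]). What this article adds is that these two ideas together give the bound for sigmoidal nets, with no shattering argument at all.

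**Neural nets.** A (feedforward) *neural net* $\mathcal N$ with input $\underline{x}\in\mathbf R^n$ is a finite sequence of *gates*, in which gate $g$ has the value

$$y_g \;=\; \varphi_g\Big(\underline{w}_g\cdot\underline{x} \;+\; \sum_{h<g} u_{g,h}\,y_h \;+\; b_g\Big).$$

The weights $\underline{w}_g\in\mathbf R^n$ and $u_{g,h}\in\mathbf R$, the biases $b_g\in\mathbf R$, and the *activation functions* $\varphi_g:\mathbf R\to\mathbf R$ are arbitrary. The depth is unrestricted, and edges may skip layers. The value of the last gate is the output $\mathcal N(\underline{x})$, and all other gates are *hidden units*. A *sigmoidal gate* has the activation function $\sigma(y)=1/(1+e^{-y})$, and a *threshold gate* has the indicator function of $y\ge0$.

We say that gate $g$ *reads the input* if $\underline{w}_g\neq\underline{0}$. If $k$ gates read the input, we write $W$ for the $k\times n$ matrix whose rows are their vectors $\underline{w}_g$. Then

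$$W\underline{z}=\underline{0}\quad\Longrightarrow\quad \mathcal N(\underline{x}+\underline{z})=\mathcal N(\underline{x})\ \text{ for all }\underline{x}. \tag{1}$$

Indeed, adding $\underline{z}$ changes none of the terms $\underline{w}_g\cdot\underline{x}$, so by induction on $g$ it changes none of the values $y_g$.

The functions considered below have inputs from $(\mathbf R^+)^n$, where $\mathbf R^+=[0,\infty)$. They prescribe the value 0 or 1 for some inputs and leave the others unspecified. As in [7], a net *computes* such a function if, for some $\Theta$, its output is $\ge\Theta$ wherever 1 is prescribed and $<\Theta$ wherever 0 is prescribed. No gap between the two ranges is assumed.

**Spiking neurons.** We need only one spiking neuron, with $n$ synapses of weight 1 and a common *response function* $\varepsilon:\mathbf R\to[0,1]$. We assume that $\varepsilon$ attains the value 1 and vanishes outside an interval of length $\delta$. Rectangular and triangular pulses (types A and B in [7]) are examples. The number $x_i$ is presented as a spike at time $T_{in}-c\,x_i$, where $T_{in}$ is a reference time and $c>\delta$ is a constant. The *potential* of the neuron at time $t$ is therefore

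$$P(t)=\sum_{i=1}^n \varepsilon(t-T_{in}+c\,x_i). \tag{2}$$

The neuron fires, and thereby outputs 1, if $P(t)$ ever reaches its firing threshold. Otherwise it outputs 0. At any one time, the $x_i$ that contribute nonzero terms to (2) lie in an interval of length $\delta/c<1$.

## 2 Separation Results

### 2.1 Computation of the Element Distinctness Function

For $n\ge2$ the *element distinctness function* is given by

$$ED_n(\underline{x})=\begin{cases}1, & \text{if } x_i=x_j \text{ for some } i\ne j,\\ 0, & \text{if } |x_i-x_j|\ge1 \text{ for all } i\neq j,\end{cases}$$

and is unspecified otherwise. In the first case the potential (2) reaches at least 2, and in the second case it never exceeds 1. Hence one spiking neuron with firing threshold $3/2$ computes $ED_n$.

**Theorem 1** *In any neural net $\mathcal N$ that computes $ED_n$, with arbitrary activation functions, at least $n-1$ gates read the input. In particular, $\mathcal N$ has at least $n-2$ hidden units.*

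**Proof:** Suppose that at most $n-2$ gates read the input. Then

$$W\underline{z}=\underline{0},\qquad z_1=0$$

is a system of at most $n-1$ homogeneous linear equations in $n$ unknowns, so it has a solution $\underline{z}\ne\underline{0}$. Divide $\underline{z}$ by a coordinate $z_j$ of largest absolute value. Now $j\neq1$, $z_j=1$, and $|z_i|\le1$ for all $i$.

Let $\underline{x}$ be a permutation of $1,\dots,n$ with $x_j=1$ and $x_1=2$. Then $ED_n(\underline{x})=0$. The vector $\underline{x}+\underline{z}$ is nonnegative, and its first and $j$-th coordinates both equal 2, so $ED_n(\underline{x}+\underline{z})=1$. But by (1) the net gives the same output for these two inputs, a contradiction. ∎

Since $n-2>\frac{n-4}{2}-1$, this proves Theorem 3 of [7]. It also proves the remark following that theorem, which concerns nets with both sigmoidal and threshold gates.

**Remark:** Both inputs used in the proof lie in $[0,n+1]^n$. Hence the bound holds even for nets that are only required to be correct on this cube.

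**Remark:** For the number of gates that read the input, the bound $n-1$ is optimal, already for nets of sigmoidal and threshold gates. To see this, compute $y_i=\sigma(x_i-x_1)$ for $i=2,\dots,n$, and let $y_1$ denote the constant $1/2$. Since $\sigma$ is injective, $y_i=y_j$ holds exactly when $x_i=x_j$. For each ordered pair $i\ne j$ let a threshold gate test whether $y_i\ge y_j$. More than $\binom n2$ of these tests succeed if and only if two inputs are equal, and one further threshold gate decides this. We make no claim of optimality for the *total* number of gates.

### 2.2 Computation of a Biologically More Realistic Function

Two simultaneous pulses will usually not make a cortical neuron fire. For this reason [7] also considers a function for which firing is required only when six pulses coincide. Let $n\ge6$ and $m=\lfloor n/3\rfloor$. Divide the indices into the *blocks* $B_l=\{3l-2,\,3l-1,\,3l\}$ for $l=1,\dots,m$, and a last, possibly empty, block $B_{m+1}$ of at most two indices. Then

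$$\widetilde{ED}_n(\underline{x})=\begin{cases}1, & \text{if } \underline{x} \text{ is constant on } B_1\cup B_j \text{ for some } j\in\{2,\dots,m\},\\ 0, & \text{if no interval of length 1 contains } x_i \text{ for more than three indices } i,\end{cases}$$

and the value is unspecified otherwise. In the first case the potential (2) reaches at least 6, and in the second case it never exceeds 3. Hence one spiking neuron with any firing threshold in $(3,6]$ computes $\widetilde{ED}_n$. For the lower bound we repeat the preceding proof with blocks in place of coordinates.

**Theorem 2** *In any neural net $\mathcal N$ that computes $\widetilde{ED}_n$, with arbitrary activation functions, at least $\lfloor n/3\rfloor-1$ gates read the input. In particular, $\mathcal N$ has at least $\lfloor n/3\rfloor-2$ hidden units.*

**Proof:** Suppose that at most $m-2$ gates read the input. The vectors that are constant on every block and vanish on $B_1\cup B_{m+1}$ form a space of dimension $m-1$. This space therefore contains some $\underline{z}\neq\underline{0}$ with $W\underline{z}=\underline{0}$. Scale $\underline{z}$ so that it equals 2 on some block $B_j$ with $2\le j\le m$, and $|z_i|\le2$ for all $i$.

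Let $\underline{x}$ equal 2 on $B_j$ and 4 on $B_1$, and give the other $m-1$ blocks the values $6,8,\dots,2m+2$, one value per block. An interval of length 1 contains the value of at most one block, so $\widetilde{ED}_n(\underline{x})=0$. The vector $\underline{x}+\underline{z}$ is nonnegative and equals 4 on $B_1\cup B_j$, so $\widetilde{ED}_n(\underline{x}+\underline{z})=1$. This contradicts (1). ∎

The corresponding bound in [7] is $(n-14)/6$ gates. For a neuron with $n=10000$ synapses that bound gives 1663 hidden units, whereas Theorem 2 gives 3331. Thus the advantage of the spiking neuron on these functions does not depend on any analytic property of $\sigma$. It arises because each gate of the net receives only one linear measurement of the input.

Our argument needs analog inputs, since $\underline{x}+\underline{z}$ must again be an admissible input. It therefore does not address the separate, sublinear lower bounds of [7] for boolean inputs. We refer to [5] for recent results on sigmoidal nets in that setting, and to [7] for the complementary simulations of neural nets by spiking neurons.
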